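# Predicting the Constant-Step Proximal Point Algorithm for Nondegenerate Monotone Linear Complementarity Problems Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone linear complementarity problem with a nondegenerate solution can be solved exactly by one least-norm regularization with a small enough parameter, or by finitely many proximal point steps. Mangasarian noted the difficulty of telling in advance which method to use. We classify this difficulty for rational data, with the origin as starting point. The largest exact regularization parameter $\bar\varepsilon$ is computable in polynomial time. Deciding whether the number of proximal steps with unit parameter is at most $1/(2\bar\varepsilon)$ or at least $2/\bar\varepsilon$ is PSPACE-complete, even for linear programs. It is also PSPACE-hard to estimate that number within a factor $2^{L/8}$, where $L$ is the binary size of the data. Hence no error bound constant computable in the polynomial hierarchy provides such an estimate, unless that hierarchy equals PSPACE. A similar hardness result holds for the primal-dual hybrid gradient and alternating direction methods with fixed steps. The proof shows that proximal steps on one linear program can simulate an exponentially long sequence of projections specified by a Boolean circuit.

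**Key Words:** Linear complementarity, proximal point algorithm, exact regularization, error bounds, PSPACE-completeness

**Abbreviated Title:** Predicting the Proximal Point Algorithm

## 1. Introduction

Let $M$ be an $n\times n$ positive semidefinite matrix and let $q\in R^n$. Our subject is the monotone linear complementarity problem (LCP)

$$Mx+q\ge0,\quad x\ge0,\quad x(Mx+q)=0 \tag{1.1}$$

If $X:=\{x\mid Mx+q\ge0,\ x\ge0\}$ is nonempty, the solutions are the minimizers of $f(x):=x(Mx+q)$ on $X$. The problem is **nondegenerate** if some solution $\hat x$ satisfies $\hat x+M\hat x+q>0$. This includes every feasible pair of dual linear programs [12].

Mangasarian [19] proved that for a nondegenerate problem a multiple of $f(x)$ bounds the distance from $x\in X$ to the solution set. He obtained two exact methods. The first is to solve

$$\min_{x\in X}\ f(x)+\frac{\varepsilon}{2}\,xx \tag{1.2}$$

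which gives the least-norm solution of (1.1) whenever $\varepsilon$ is at most a threshold $\bar\varepsilon>0$. The second is the proximal point algorithm [23, 9]

$$x^{i+1}:=\arg\min_{x\in X}\ f(x)+\frac{\varepsilon_i}{2}\|x-x^i\|^2 \tag{1.3}$$

which reaches a solution after a finite number $N$ of steps. In the discussion following [19, 2.13] he recommended (1.3) when $\bar\varepsilon$ is very small. He also observed that $N$ depends on the parameters, and that the choice between the methods is difficult to make beforehand.

With $x^0=0$, problem (1.2) is one step of (1.3). The two methods can therefore be measured on a common scale by

$$\tau:=1/\bar\varepsilon,\qquad T:=\sum_{i<N}1/\varepsilon_i$$

The error bound gives essentially the same upper estimate for $\tau$ and $T$, so it does not separate them. One might hope that a finer condition constant would do so, and would predict the work needed on a given problem. Constants of this kind remain the basis of the analysis of first-order methods for linear programming [2].

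We show that $\tau$ is computable in polynomial time and that, for $\varepsilon_i\equiv1$, the count $N$ is computable to within one step in polynomial space (Proposition 2.4). Our principal result (Theorem 2.10) converts a quantified Boolean formula and an integer $K\ge 2$ into a skew-symmetric problem (1.1). For this problem $T\le\tau/K$ if the formula is true, and $T\ge K\tau$ if it is false. The same problem serves for every sequence with $\varepsilon_i\ge1$ and $\sum1/\varepsilon_i=\infty$.

For $\varepsilon_i\equiv1$ it follows that the comparison of the methods is PSPACE-complete, and that estimating $N$ within an exponential factor is PSPACE-hard (Corollary 2.11). Exact knowledge of the error bound constant does not help, unless the polynomial hierarchy equals PSPACE (Remark 2.12). Theorem 2.13 carries the hardness over to two explicit splitting methods with fixed steps and no restarts. Finally, for $\varepsilon_i\equiv1$, the solution selected by (1.3) can be located to relative accuracy $\delta$ in time polynomial in the size of the data and $1/\delta$, whereas locating it to absolute accuracy $1/2$ is PSPACE-hard (Theorem 2.14). All the hard instances use exponentially large coefficients, written in binary.

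The threshold $\bar\varepsilon$ has been studied through Lagrange multipliers in [20, 10], and its computation is a simple application of that approach. PSPACE-hardness of predicting an algorithm is known for simplex pivoting rules [1, 8] and for the Lemke–Howson method [11]. The closest result known to us is that of Chatziafratis, Roughgarden and Wang [6] on online gradient descent, where the updates are discontinuous and the loss changes from step to step. In (1.3) there is one convex objective and each step is nonexpansive, so small differences between states can never be amplified.

The computation must therefore be carried out almost without loss. We use Barrington's permutation programs [3], which Cai and Furst [4] applied to PSPACE. Each permutation is performed by projecting on a slowly turning hyperplane, a device familiar from counterexamples on alternating projections [16]. The main new step (Theorem 2.7) makes one linear program of polynomial size generate the entire exponentially long sequence of projections.

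We close this section with our conventions. The scalar product is written $xy$, and $\|\cdot\|$ is the 2-norm. The positive part is $x_+$, the unit vectors are $e^1,e^2,\dots$, and $e$ is a vector of ones. The normal cone to $X$ at $x$ is $\mathcal N_X(x)$. The **size** of rational data is the total binary length of their numerators and denominators, and $L$ is the size of $(M,q)$. The symbol $2^{\rm poly}$ stands for 2 raised to a fixed polynomial in the size of the relevant data. We use two standard facts: convex quadratic programs are solvable exactly in polynomial time [17], and deciding the truth of a quantified Boolean formula is PSPACE-complete [24].

## 2. Results

We first consider any problem $\min_{x\in X}f(x)$ with $f$ linear or convex quadratic, $X$ polyhedral, and a nonempty solution set $\bar X$. Let $F$ equal $f$ on $X$ and $+\infty$ elsewhere, so that $\partial F(x)=\nabla f(x)+\mathcal N_X(x)$ for $x\in X$. Put

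$$J_\lambda(x):=\arg\min_z\ F(z)+\frac1{2\lambda}\|z-x\|^2,\qquad \lambda_i:=1/\varepsilon_i,\qquad \sigma_k:=\sum_{i<k}\lambda_i$$

Then (1.3) reads $x^{k+1}=J_{\lambda_k}(x^k)$, and each $J_\lambda$ is nonexpansive [23]. Let $\bar x$ be the solution nearest to $x^0$, and let $R:=\|x^0-\bar x\|$.

**2.1 Definition** The steps are **admissible** if $0<\lambda_i\le1$ and $\sum\lambda_i=\infty$. The **step count** $N$ is the first $k\ge1$ with $x^k\in\bar X$, and the **termination time** is $T:=\sigma_N$. The **threshold** is $\tau:=\inf\{\lambda>0\mid J_\lambda(x^0)\in\bar X\}$. A number $\omega>0$ is a **margin** if $\|g\|\ge\omega$ whenever $x\notin\bar X$ and $g\in\partial F(x)$. For problem (1.1) we always take $x^0=0$.

The following facts are standard in substance [23, 13].

**2.2 Lemma** (Basic estimates) Let the steps be positive and let $g^k:=(x^{k-1}-x^k)/\lambda_{k-1}$.

(a) The norms $\|g^k\|$ are nonincreasing, and $\sigma_k\|g^k\|\le R$. If $\omega$ is a margin, then $\tau\le R/\omega$, and $T\le R/\omega+1$ for admissible steps.

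(b) If $p^k-p^{k+1}+\nu^k\in\lambda_k\partial F(p^{k+1})$ for all $k$, then
$$\|x^k-p^k\|\le\|x^0-p^0\|+\sum_{i<k}\|\nu^i\|$$

(c) For $\lambda>0$, the conditions $J_\lambda(x^0)\in\bar X$, $\ x^0-\bar x\in\lambda\partial F(\bar x)$, and $\lambda\ge\tau$ are equivalent.

**Proof** (a) We have $g^k\in\partial F(x^k)$. Monotonicity gives $g^kg^{k+1}\ge\|g^{k+1}\|^2$, so the norms are nonincreasing. Normalize $F(\bar x)=0$. The subgradient inequality gives

$$F(x^{k+1})\le F(x^k)-\lambda_k\|g^{k+1}\|^2 \tag{2.1}$$

$$\|x^{k+1}-\bar x\|^2\le\|x^k-\bar x\|^2-\lambda_k^2\|g^{k+1}\|^2-2\lambda_kF(x^{k+1})$$

Thus $\sigma_k^2\|g^k\|^2+2\sigma_kF(x^k)+\|x^k-\bar x\|^2$ is at most $R^2$ for $k=1$. Its increment from $k$ to $k+1$ is at most $\sigma_k^2(\|g^{k+1}\|^2-\|g^k\|^2)\le0$. Hence $\sigma_k\|g^k\|\le R$, and $x^k\in\bar X$ as soon as $\sigma_k>R/\omega$.

(b) The hypothesis says that $p^{k+1}=J_{\lambda_k}(p^k+\nu^k)$. Apply nonexpansiveness.

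(c) If $J_\lambda(x^0)$ is a solution, it must be $\bar x$. This gives the first equivalence. The second holds because $\partial F(\bar x)$ is closed, convex and contains $0$. ∎

**2.3 Lemma** (Size of the margin)

(a) A solvable linear program $\min\{cx\mid Ax\le b\}$ with rational $A,c$ has a margin $2^{-\rm poly}$, where the exponent depends only on the size of $(A,c)$. It has a solution of norm at most $2^{\rm poly}\|b\|$, where the exponent depends only on the size of $A$.

(b) A rational nondegenerate monotone problem (1.1) has a margin $2^{-\rm poly}$, and $R\le2^{\rm poly}$.

**Proof** (a) The set $\partial F(x)$ is $c$ plus the cone generated by the active rows of $A$. Its shortest element is the projection of $c$ on the orthogonal complement of some of these rows. This vector has polynomial size, and it is nonzero if $x\notin\bar X$. For the second assertion, $\bar X$ contains a minimal face $\{x\mid A_Ix=b_I\}$ of the feasible set, and Cramer's rule applies.

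(b) Problem (1.1) has a solution $x^*$ of polynomial size. By [19, Corollary 2.7], for each $x\in X$ there is $x'\in\bar X$ with $\|x-x'\|_\infty\le\mu f(x)$. Here $\mu$ is the maximum of $\|w\|_1$ over those $w\ge0$ for which

$$\big\|\,[\,M^T\ \ \ I\ \ -\nabla f(x^*)\,]\,w\,\big\|_1=1 \tag{2.2}$$

and for which the columns corresponding to nonzero components of $w$ are linearly independent. Cramer's rule gives $\mu\le2^{\rm poly}$. If $g\in\partial F(x)$, then $f(x)\le g(x-x')\le\sqrt n\,\mu\|g\|f(x)$. Hence $1/(\sqrt n\,\mu)$ is a margin. ∎

**2.4 Proposition** (Upper bounds on complexity) Let (1.1) be rational, monotone and nondegenerate. Then $\tau$ is computable in polynomial time. For $\lambda_i\equiv1$, an integer $\tilde N\ge1$ with $\tilde N\le N\le\tilde N+1$ is computable in polynomial space.

**Proof** One quadratic program gives a solution $x^*$. By [19, Lemma 2.2], $\bar X=\{x\in X\mid\nabla f(x^*)(x-x^*)\le0\}$, so a second one gives $\bar x$. By Lemma 2.2(c), $\tau$ is the value of the linear program
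$$\min\{\lambda\ge0\mid-\bar x-\lambda\nabla f(\bar x)\in\mathcal N_X(\bar x)\}$$

Lemmas 2.2 and 2.3 give a margin $\omega=2^{-\rm poly}$ and a bound $N\le N_0=2^{\rm poly}$. Run (1.3), rounding each iterate with error at most $\omega/(4N_0)$. This takes polynomial space, and the accumulated error in $N_0$ steps is at most $\omega/4$. Let $\tilde N$ be the first positive index whose rounded iterate is within $\omega/4$ of $\bar X$. Then $\tilde N\le N$. The exact iterate with that index is within $\omega/2$ of $\bar X$, so by Lemma 2.2(a) the next one is a solution. ∎

We turn to the lower bound. The first lemma is Barrington's construction [3], used as in [4]. Permutations are multiplied from left to right.

**2.5 Lemma** (Formulas as products of permutations) For each quantified Boolean formula $\Phi$ there are permutations $\pi_1,\dots,\pi_\ell$ of $\{1,\dots,5\}$ whose product takes 1 to 2 if $\Phi$ is true, and takes 1 to 3 if $\Phi$ is false. The number $\ell$ is computable from $\Phi$, and $\pi_j$ from $(\Phi,j)$, in polynomial time.

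**Proof** Take $\Phi$ in prenex form. Expand each quantifier into a conjunction or disjunction, and express this by two levels of NAND gates. The result is a complete binary tree of polynomial height. Each leaf is the value of the quantifier-free part at an assignment that can be read from the address of the leaf.

For each node $v$ of height $h$ and each 5-cycle $\rho$ we define a word $W(v,\rho)$ of $4^h$ permutations. Its product is $\rho$ if $v$ is true, and the identity otherwise. At a leaf, take the appropriate single letter. If $v$ has children $v',v''$, choose 5-cycles $\alpha,\beta$ with $\alpha\beta\alpha^{-1}\beta^{-1}=\rho^{-1}$. These exist because some commutator of 5-cycles is a 5-cycle [3] and all 5-cycles are conjugate. Form
$$W(v',\alpha)\,W(v'',\beta)\,W(v',\alpha^{-1})\,W(v'',\beta^{-1})$$
and multiply the last letter on the right by $\rho$. The product is the identity if both children are true, and $\rho$ otherwise.

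At the root, choose $\rho$ taking 1 to 2, and multiply the last letter on the right by the transposition $(1\,3)$. Any letter is found by following one branch of the recursion. ∎

A **projection program** consists of a positive integer $S$ in binary, a rational $u^0\in R^d$ with $\|u^0\|\le1$, and a Boolean circuit that computes an integer vector $a^j\in R^d$ from the binary digits of $j\in\{0,\dots,S-1\}$. Its states are defined by letting $u^{j+1}$ be the orthogonal projection of $u^j$ on $\{u\mid a^ju=0\}$. We allow $a^j=0$.

**2.6 Lemma** (Permutations by projections) From $\Phi$ one can construct in polynomial time a projection program in $R^6$, with $u^0=e^1$, such that $\|u^S-e^2\|\le1/100$ if $\Phi$ is true and $\|u^S-e^3\|\le1/100$ if $\Phi$ is false.

**Proof** Let $H:=4800\ell$. A **slide** from coordinate $j$ to coordinate $i$ consists of the $H$ projections with normals
$$(H-h)e^i-he^j,\qquad h=1,\dots,H$$
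In the $(i,j)$-plane these project successively on the lines spanned by $he^i+(H-h)e^j$. For $h=0,\dots,H$, consecutive spanning vectors have determinant $\pm H$ and lengths at least $H/\sqrt2$. The angle between them is acute and has sine at most $2/H$, hence cosine at least $1-4/H^2$. So if $u_i=0$, the slide replaces $(u_i,u_j)$ by $(\kappa u_j,0)$ with $1-4/H\le\kappa\le1$. The other coordinates are unchanged.

When $u_6=0$, the slides from $i$ to 6, from $j$ to $i$, and from 6 to $j$ perform the transposition $(i\,j)$ up to these factors, and they restore $u_6=0$. Each permutation of Lemma 2.5 thus needs at most 12 slides. Pad with zero normals so that each takes exactly $12H$ projections. Every normal is then computable from its index in polynomial time, and hence by a circuit constructible in polynomial time. The last state is $\kappa'e^2$ or $\kappa'e^3$, according as $\Phi$ is true or false, with $1\ge\kappa'\ge1-48\ell/H=0.99$. ∎

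The next theorem replaces the changing hyperplanes by one fixed linear program. One variable serves as a clock. A group of auxiliary variables computes the current normal from the clock, and these are scaled so that the proximal term hardly resists their movement. The evaluation of circuits by linear programs goes back to [7], and the function $\varphi$ below is McCormick's convex envelope of a product [21].

**2.7 Theorem** (Simulation by one linear program) Given a projection program and a rational $\eta\in(0,1)$, one can construct in polynomial time a linear program $\min_{x\in P}cx$, a point $x^0\in P$ and a number $\bar s\ge1$ with the following properties. The variables are $x=(s,m,v)$, with $s$ a scalar and $m\in R^d$. The set $P$ is a polytope on which $0\le s\le\bar s$, and $s^0=0$, $m^0=u^0$.

(a) The solution set is $\{\bar s\}\times[-2,2]^d\times V$ for some polytope $V$.

(b) For all admissible steps, the proximal iterates satisfy $\|m^k\|\le1+\eta$ and
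$$\|m^k-u^{j+1}\|\le\eta\quad\text{if }0\le j<S\text{ and }8j+4\le\sigma_k<8j+8,$$
$$\|m^k-u^S\|\le\eta\quad\text{if }s^k\ge\bar s-1$$

**Proof** Put $\bar t:=S+1$, $U:=[-2,2]^d$, and $a^j:=0$ for $j\ge S$. Binary expansion gives
$$a^j=\sum_r b_r(j)h^r$$
where the $h^r$ are polynomially many fixed vectors of the form $\pm2^le^i$, and the bits $b_r(j)$ are computed by a circuit. We take all the bits to be zero for $j\ge S$. Choose a positive integer $B\le2^{\rm poly}$ with $\sum_r|h^rm|\le B$ on $U$.

*Step 1: Reading the clock.* For $t\in[0,\bar t]$ we construct polynomially many functions

$$y_i(t):=\big(l_i(t,y_1(t),\dots,y_{i-1}(t))\big)_+,\qquad i=1,\dots,p \tag{2.3}$$

where the $l_i$ are affine and of polynomial size. Affine combinations of such functions can express $|w|=w_++(-w)_+$ and ${\rm clip}(w):=w_+-(w-1)_+$.

Let $k_0$ be the least integer with $2^{k_0}>\bar t$. Start with $w=t$. For $i=k_0-1,\dots,0$, compute the digit ${\rm clip}(4(w-2^i)+1)$ and subtract $2^i$ times this digit from $w$. The digits always lie in $[0,1]$. For $t\in[j,j+\frac34]$ with $j$ an integer, they are the binary digits of $j$. Feed them to the circuit, using $1-w$ for negation and $(w+w'-1)_+$ for conjunction. The outputs lie in $[0,1]$ and equal $b_r(j)$ on $[j,j+\frac34]$.

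Next start with $w=|t-\frac38|$, and replace $w$ by $|w-2^i|$ for $i=k_0-1,\dots,0$. Each replacement preserves the distance to the integers, and the last value lies in $[0,1]$. So $D(t):=\frac12-|w-\frac12|$ is the distance from $t-\frac38$ to the integers. Put $\chi(t):=(4D(t)-\frac12)_+$. Then

$$\chi=0\ \text{ on }[j+\tfrac14,\,j+\tfrac12],\qquad \chi\ge1\ \text{ on }[j+\tfrac34,\,j+1] \tag{2.4}$$

We include the circuit outputs and $\chi(t)$ as distinct components of $y(t)$. For an arbitrary $y\in R^p$, the corresponding components are denoted by $b_r$ and $\chi$.

*Step 2: A jointly convex function.* Define the convex functions
$$\varphi(b,w):=\max\{w-B(1-b),\,-Bb\},$$
$$\Psi(y,m):=\Big(\max\Big\{\sum_r\varphi(b_r,h^rm),\ \sum_r\varphi(b_r,-h^rm)\Big\}-B\chi\Big)_+$$
For $|w|\le B$ we have $\varphi(b,w)=bw$ if $b\in\{0,1\}$, and $\varphi(b,w)\le|w|$ if $b\in[0,1]$. Consequently

$$\Psi(y(t),m)=\psi_t(m):=\big(|a^{\lfloor t\rfloor}m|-B\chi(t)\big)_+\qquad\text{on }[0,\bar t]\times U \tag{2.5}$$

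Indeed the bits are exact on $[j,j+\frac34]$, and elsewhere both sides vanish by (2.4). Note also that $|\Psi(y,m)-\Psi(y',m)|\le B\|y-y'\|_1$.

Introduce variables $\xi=(y,z^+,z^-,\zeta)$ and the constraints

$$\begin{gathered}0\le t\le\bar t,\qquad m\in U,\qquad y_i\ge\big(l_i(t,y_1,\dots,y_{i-1})\big)_+,\\ z_r^\pm\ge\varphi(b_r,\pm h^rm),\qquad \zeta\ge\Big(\sum_rz_r^\pm-B\chi\Big)_+\end{gathered} \tag{2.6}$$

with both choices of sign. These amount to polynomially many linear inequalities. Let $\xi(t,m)$ be obtained by giving each component in turn its least permitted value.

Let the integer $\theta\le2^{\rm poly}$ bound the absolute values of the coefficients of the $l_i$, and define the linear cost
$$\Gamma(\xi):=\sum_iw_iy_i+\zeta,\qquad w_i:=(B+1)(2\theta+1)^{p-i}$$
Suppose that (2.6) holds, and put $\Delta:=y-y(t)$. By (2.3), $\Delta_i\ge-\theta\sum_{j<i}|\Delta_j|$. Hence $\Delta_i\ge|\Delta_i|-2\theta\sum_{j<i}|\Delta_j|$, and
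$$\sum_iw_i\Delta_i\ge\sum_j\Big(w_j-2\theta\sum_{i>j}w_i\Big)|\Delta_j|=(B+1)\|\Delta\|_1$$
Since $\zeta\ge\Psi(y,m)\ge\psi_t(m)-B\|\Delta\|_1$, we obtain

$$\Gamma(\xi)\ge G(t,m)+\|y-y(t)\|_1,\qquad G(t,m):=\sum_iw_iy_i(t)+\psi_t(m)=\Gamma(\xi(t,m)) \tag{2.7}$$

So $G(t,m)$ is the minimum of $\Gamma(\xi)$ subject to (2.6). It is therefore convex on $[0,\bar t]\times U$.

By their recursive definitions, $\xi(\cdot,\cdot)$ and $G$ have a Lipschitz constant $C\le2^{\rm poly}$. We take $C$ large enough that also $C\ge B$ and $\|\xi(t,m)\|_\infty\le C$.

*Step 3: The linear program.* Let $\Lambda:=\lceil3C^2(8S+9)/\eta\rceil$. Define
$$P:=\{(\Lambda t,\ m,\ \xi/\Lambda)\mid(2.6)\text{ holds},\ \|\xi\|_\infty\le C\},\qquad cx:=\Gamma(\xi)-\Lambda^2t/8,$$
$$\bar s:=\Lambda\bar t,\qquad x^0:=(0,\ u^0,\ \xi(0,u^0)/\Lambda)$$
Because $\Lambda^2/8>C$, every solution has $t=\bar t$. There $\psi_{\bar t}=0$, so by (2.7) the solutions are the feasible points with $t=\bar t$, $y=y(\bar t)$ and $\zeta=0$. At these points all $b_r$ vanish, and $\varphi(0,\pm h^rm)=0$ on $U$. The remaining constraints on $z^\pm$ thus do not involve $m$. This proves (a).

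*Step 4: A comparison sequence.* Put $t^k:=\min\{\sigma_k/8,\bar t\}$, $\tilde m^0:=u^0$ and
$$\tilde m^{k+1}:=\arg\min_{m\in R^d}\ \psi_{t^{k+1}}(m)+\frac1{2\lambda_k}\|m-\tilde m^k\|^2$$
A step with $t^{k+1}\in[j,j+1)$ moves $\tilde m^k$ perpendicularly toward $\{m\mid a^jm=0\}$, if at all, without crossing it. In particular $\|\tilde m^k\|\le1$ for all $k$.

Suppose that $a^j\ne0$ and $\sigma_{k+1}\in[8j+2,8j+4]$. By (2.4) the step reduces the distance to that hyperplane by $\lambda_k\|a^j\|\ge\lambda_k$, or reduces it to zero. Since all $\lambda_k\le1$, the steps ending in this interval have total length at least 1. They therefore complete the projection. By induction on $j$,

$$\tilde m^k=u^{j+1}\ \text{ if }j<S\text{ and }t^k\in[j+\tfrac12,j+1),\qquad \tilde m^k=u^S\ \text{ if }t^k\ge S \tag{2.8}$$

We apply Lemma 2.2(b) to the points
$$p^k:=\big(\Lambda t^k,\ \tilde m^k,\ \xi(t^k,\tilde m^k)/\Lambda\big)\in P$$
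The vector $g:=(\tilde m^k-\tilde m^{k+1})/\lambda_k$ is a subgradient of $\psi_{t^{k+1}}$ at $\tilde m^{k+1}$, and $\|g\|\le B\le C$. The function $t\mapsto\min_{m\in U}\{G(t,m)-gm\}$ is convex and has Lipschitz constant $C$. At $t^{k+1}$ the minimum is attained by $\tilde m^{k+1}$, and the function has a subgradient $\kappa$ with $|\kappa|\le C$. So $(\kappa,g)$ is a subgradient of $G$ at $(t^{k+1},\tilde m^{k+1})$. By (2.7),
$$(\kappa/\Lambda-\Lambda/8,\ g,\ 0)\in\partial F(p^{k+1})$$
If $t^{k+1}=\bar t$, any nonnegative number may be added to the first component. This accounts for a possibly shortened last advance of the clock. The hypothesis of Lemma 2.2(b) therefore holds with
$$\|\nu^k\|\le\frac{\lambda_kC+\|\xi(t^{k+1},\tilde m^{k+1})-\xi(t^k,\tilde m^k)\|}{\Lambda}\le\frac{3C^2\lambda_k}{\Lambda}$$
Once $t^k=\bar t$, the points $p^k$ are constant and optimal, and we may take $\nu^k=0$. The preceding steps have total length at most $8S+9$. Hence $\|x^k-p^k\|\le\eta$ for every $k$.

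Finally, $s^k\ge\bar s-1$ implies $t^k\ge\bar t-2/\Lambda\ge S$. Assertion (b) now follows from (2.8). ∎

We next attach small costs to two of the coordinates of $m$. The cost on the initial coordinate makes the threshold large. The cost on the coordinate that represents falsity can delay termination.

**2.8 Proposition** (A linear program with fast or slow termination) From $\Phi$ one can construct in polynomial time a polytope $\hat P$, a starting point in $\hat P$, positive integers $T_0,\tau_1$, and a linear objective in which two coefficients $\gamma_1,\gamma_3$ are left free. For all $\gamma_1,\gamma_3\in(0,1]$ and all admissible steps:

(a) $50/\gamma_1\le\tau\le\tau_1/\gamma_1$.

(b) If $\Phi$ is true, then $T\le T_0$.

(c) If $\Phi$ is false, every iterate with $\sigma_k\le1/(100\gamma_3)$ is at distance at least $2/5$ from the solution set.

**Proof** Apply Theorem 2.7 with $\eta=1/100$ to the program of Lemma 2.6. Call the result the **base program**, and denote its iterates by $x^k$. Then $\|m^k\|\le1.01$, and

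$$s^k\ge\bar s-1\ \Longrightarrow\ \begin{cases}\|m^k-e^2\|\le0.02&\text{if }\Phi\text{ is true}\\ \|m^k-e^3\|\le0.02&\text{if }\Phi\text{ is false}\end{cases} \tag{2.9}$$

Lemmas 2.2(a) and 2.3(a) give an integer $T_0\le2^{\rm poly}$ that bounds its termination time.

Let $\hat P$ consist of the points $(x,r_1,r_3)$ with $x\in P$ and

$$0\le r_i\le1,\qquad m_i-\tfrac12-(\bar s-s)\le100r_i,\qquad i=1,3 \tag{2.10}$$

Minimize $cx+\gamma_1r_1+\gamma_3r_3$, starting from $(x^0,0,0)$. The solutions are the base solutions with $m_1,m_3\le\frac12$, together with $r_1=r_3=0$.

(a) By Theorem 2.7(a), the solution nearest to the starting point has $m=e^1/2$. Increasing $m_1$ by a small $h>0$ and $r_1$ by $h/100$ keeps this point feasible and raises the objective by $\gamma_1h/100$. Lemma 2.2(c) then requires $h/2\le\lambda\gamma_1h/100$ for every positive $\lambda\ge\tau$. This is the lower bound.

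For the upper bound, let $\mathcal N$ be the normal cone at that solution, and let $\Delta$ be the starting point minus that solution. Take an integer $\tau_1\le2^{\rm poly}$ that bounds the threshold for $\gamma_1=\gamma_3=1$. Then $\Delta-\tau_1(c,1,1)\in\mathcal N$. The only active constraint involving $r_3$ is $r_3\ge0$, and the last component of $\Delta$ is zero. Hence $\Delta-\tau_1(c,1,0)\in\mathcal N$. The cone also contains $-(c,0,0)$ and $-(0,0,1)$. Adding nonnegative multiples of these gives
$$\Delta-(\tau_1/\gamma_1)(c,\gamma_1,\gamma_3)\in\mathcal N$$
and so $\tau\le\tau_1/\gamma_1$.

(b) By (2.9) and $\|m^k\|\le1.01$, all the points $(x^k,0,0)$ satisfy (2.10). They are therefore the iterates of the new program, and they are optimal as soon as $x^k$ is.

(c) The points $p^k:=(x^k,0,1/100)$ satisfy (2.10). They also satisfy the hypothesis of Lemma 2.2(b) with $\nu^k=(0,0,\lambda_k\gamma_3)$. For $\sigma_k\le1/(100\gamma_3)$, the new iterates are therefore within $0.02$ of $p^k$. By (2.9), either $s^k<\bar s-1$ or $m_3^k\ge0.98$. In both cases $p^k$ is at distance at least $0.48$ from the solution set. ∎

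**2.9 Lemma** (Passage to complementarity form) Let a rational linear program $\min_{x\in P}cx$ on a polytope and a rational starting point $x^0\in P$ be given. One can construct in polynomial time a nondegenerate problem (1.1) with
$$M=\begin{bmatrix}0&-A^T\\A&0\end{bmatrix},\qquad q=\begin{bmatrix}\bar c\\-b\end{bmatrix},\qquad\bar c:=(c,0,-c,0)$$
where $A$ and $b$ do not depend on $c$. Its proximal sequence from the origin splits into two independent sequences. From the first step on, one of them is the image of the given program's sequence under an affine isometry. The other is the proximal sequence from the origin for

$$\min\{-by\mid A^Ty\le\bar c,\ y\ge0\} \tag{2.11}$$

Its termination time and its threshold are the maxima of those of the two programs.

**Proof** Write $\Delta=x-x^0$, and choose $\Omega\le2^{\rm poly}$ with $\|\Delta\|_\infty\le\Omega$ on $P$. The map
$$x\mapsto w:=\tfrac12(\Omega e+\Delta,\ \Omega e+\Delta,\ \Omega e-\Delta,\ \Omega e-\Delta)$$
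is an isometry. It satisfies $\bar cw=c\Delta$, and $\|w\|^2-\|\Delta\|^2$ is constant. So a proximal step from $w=0$ corresponds to a proximal step from $x^0$.

Write the image of $P$ as $\{w\ge0\mid Aw\ge b\}$. For the stated $M$ and $q$, the set $X$ is the product of this polytope and the feasible set of (2.11), and $f(w,y)=\bar cw-by$. Hence every proximal step separates. The two programs are dual and solvable, so they have a strictly complementary pair of solutions [12]. ∎

We can now prove the principal result.

**2.10 Theorem** (Proximal termination versus exact regularization) Given a quantified Boolean formula $\Phi$ and an integer $K\ge2$ in binary, one can construct in polynomial time a rational nondegenerate problem (1.1) with skew-symmetric $M$, and a positive integer $T_0$, such that $\tau\ge KT_0$ and, for all admissible steps,

$$\begin{aligned}T&\le T_0\le\tau/K&&\text{if }\Phi\text{ is true},\\ T&\ge K\tau\ge K^2T_0&&\text{if }\Phi\text{ is false}\end{aligned} \tag{2.12}$$

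Neither $M$ nor $T_0$ depends on $K$. Moreover $L\le L_0+6\log_2K$, where $L_0$ is a fixed polynomial in the length of $\Phi$.

**Proof** Apply Lemma 2.9 to the program of Proposition 2.8. The coefficients $\gamma_1,\gamma_3$ enter (2.11) only through its right-hand side, whose norm is bounded uniformly for $\gamma_1,\gamma_3\in(0,1]$. By Lemmas 2.2(a) and 2.3(a), the termination time and the threshold of (2.11) are at most $2^{\rm poly}$, independently of these coefficients. Enlarge $T_0$ to bound both, and then set
$$\gamma_1:=\frac1{KT_0},\qquad\gamma_3:=\frac1{100K^2T_0\tau_1}$$

By Proposition 2.8(a) and Lemma 2.9, $50KT_0\le\tau\le KT_0\tau_1$. If $\Phi$ is true, both sequences terminate by time $T_0$. If $\Phi$ is false, Proposition 2.8(c) gives $T>K^2T_0\tau_1\ge K\tau$. Each of $\gamma_1,\gamma_3$ occurs twice in $q$, which gives the bound on $L$. ∎

**2.11 Corollary** (Complexity of prediction) Consider rational nondegenerate monotone problems (1.1), with $x^0=0$ and $\varepsilon_i\equiv1$.

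(a) Given that $N\le\tau/2$ or $N\ge2\tau$, deciding which holds is PSPACE-complete.

(b) Computing a number $E$ with $2^{-L/8}N\le E\le2^{L/8}N$ is PSPACE-hard.

Both assertions remain true when $M$ is skew-symmetric and represents a pair of dual linear programs.

**Proof** Here $N=T$. Hardness in (a) is Theorem 2.10 with $K=2$. For membership in PSPACE, Proposition 2.4 gives $\tilde N\le N\le2\tilde N$, so the first alternative holds exactly when $\tilde N<\tau$.

For (b), take $K=2^{L_0}$. Then $L\le7L_0$, and so $2^{L/8}<K$. By (2.12), $E<KT_0$ exactly when $\Phi$ is true. ∎

**2.12 Remark** The error bound constant $\mu$ in (2.2) is the largest of the values of a family of linear programs of polynomial size, one for each independent set of columns. It is therefore computable by bisection in polynomial time with an NP oracle. Suppose that an estimate as in Corollary 2.11(b) could be calculated in polynomial time from the data, $\mu$, $\tau$, the least-norm solution, and any other quantities computable in polynomial time with an oracle from the polynomial hierarchy. Then that hierarchy would equal PSPACE.

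Some restriction on the parameters is necessary in Theorem 2.10. If $\varepsilon_i=2^{-i}$, Lemmas 2.2 and 2.3 show that $N$ is polynomial in $L$. Such a rule, however, may drive $\varepsilon_i$ to the very small values that (1.3) was meant to avoid. The bound $\varepsilon_i\ge1$ can be replaced by any prescribed positive rational lower bound, by scaling $M$ and $q$.

Each step of (1.3) requires the solution of a quadratic program. The hardness persists for methods whose steps are explicit. For the linear program $\min\{cx\mid Ax\le b\}$, the primal-dual hybrid gradient method [5] is

$$y^{k+1}:=\big(y^k+\beta(Ax^k-b)\big)_+,\qquad x^{k+1}:=x^k-\alpha\big(c+A^T(2y^{k+1}-y^k)\big) \tag{2.13}$$

When $A^TA=I$ and $\alpha\beta=1$, this is the alternating direction method of multipliers, with penalty $\beta$, for the constraints $Ax+s=b$, $s\ge0$. We use the proximal interpretation of (2.13) from [14], and the classical principle that splitting methods with small steps follow an evolution equation [18].

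**2.13 Theorem** (Explicit splitting methods) Fix positive rationals $\alpha,\beta$ with $\alpha\beta\le1$. From $\Phi$ and an integer $K\ge2$ in binary, one can construct in polynomial time a positive integer $T_1$ and a linear program on a nonempty polytope, with $A^TA=I$, for which the sequence (2.13) from $x^0=0$, $y^0=0$ has the following properties.

(a) If $\Phi$ is true, $x^{T_1}$ is within $1/5$ of the solution set.

(b) If $\Phi$ is false, no $x^k$ with $k\le KT_1$ is within $1/5$ of the solution set.

**Proof** Take the program of Proposition 2.8 with $\gamma_1=1$ and $\gamma_3=1/(100KT_0)$. Translate its starting point to the origin, and write it as the minimization of $\hat cx$ over $\hat P=\{x\mid Ax\le b\}$, with $A$ integral.

For a large integer $\theta\le2^{\rm poly}$, the matrix $\theta^2I-A^TA$ is diagonally dominant with nonnegative diagonal. It is thus a nonnegative integer combination of matrices $ww^T$ with $w=e^i$ or $w=e^i\pm e^j$. By binary expansion, each coefficient is a sum of polynomially many integer squares. Append the corresponding multiples of the $w$ as rows of $A$, with right-hand sides large enough to make them redundant. After dividing $A$ and $b$ by $\theta$ we have $A^TA=I$.

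Set $c:=\lambda\hat c/\alpha$, with $\lambda\in(0,1]$ to be chosen. Let $p^k$ be the proximal sequence for $\hat c$, with constant step $\lambda$ and $p^0=0$. We claim that

$$\|x^k-p^k\|\le C\lambda\sqrt k \tag{2.14}$$

Here $C$, like all the implied constants below, is at most $2^{\rm poly}$ and is independent of $k$ and $\lambda$.

With $z=(x,y)$, iteration (2.13) reads $Q(z^k-z^{k+1})\in\mathcal T(z^{k+1})$, where
$$Q:=\begin{bmatrix}I&\alpha A^T\\ \alpha A&(\alpha/\beta)I\end{bmatrix},\qquad\mathcal T(x,y):=\big(\lambda\hat c+\alpha A^Ty,\ \ \alpha(b-Ax)+\mathcal N_{\{y\ge0\}}(y)\big)$$
The operator $\mathcal T$ is monotone. Since $\alpha\beta\le1$,

$$\|z\|_Q^2:=zQz\ge\|x+\alpha A^Ty\|^2 \tag{2.15}$$

By monotonicity, $\|z^k-z^{k+1}\|_Q$ is nonincreasing. Its first value is $\lambda\|\hat c\|$, because $0\in\hat P$ gives $z^1=(-\lambda\hat c,0)$. Hence $Q(z^k-z^{k+1})=O(\lambda)$, and therefore $A^Ty^k=O(\lambda)$ and $(Ax^k-b)_+=O(\lambda)$. Hoffman's theorem [15] bounds the distance to a nonempty polyhedron by a multiple of the constraint violation, with a constant at most $2^{\rm poly}$. So $x^k$ is within $O(\lambda)$ of $\hat P$.

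Let $E_k:=\|z^k-(p^k,0)\|_Q^2$. Since $(\lambda\hat c,0)\in\mathcal T(p^k,0)$, monotonicity gives
$$\|z^{k+1}-(p^k,0)\|_Q^2\le E_k-2\lambda\hat c(x^{k+1}-p^k)$$
We have $p^k-p^{k+1}=\lambda\hat c+\nu$, with $\nu\in\mathcal N_{\hat P}(p^{k+1})$ and $\|\nu\|\le2\lambda\|\hat c\|$. Hence
$$\begin{aligned}E_{k+1}&=\|z^{k+1}-(p^k,0)\|_Q^2+2(x^{k+1}-p^k+\alpha A^Ty^{k+1})(\lambda\hat c+\nu)+O(\lambda^2)\\&\le E_k+2\nu(x^{k+1}-p^{k+1})+O(\lambda^2)\ \le\ E_k+O(\lambda^2)\end{aligned}$$
The last inequality holds because $\nu$ is normal to $\hat P$ at $p^{k+1}$ and $x^{k+1}$ is within $O(\lambda)$ of $\hat P$. As $E_0=0$, inequality (2.15) gives (2.14).

Choose $1/\lambda$ to be the least integer greater than $25C^2KT_0$, and put $T_1:=T_0/\lambda$. Then $\|x^k-p^k\|<1/5$ for all $k\le KT_1$. The theorem follows from Proposition 2.8(b) and (c). ∎

Our last result concerns the solution that (1.3) selects. It shows that a coarse prediction of this point is possible, so that the fine scales used in Theorem 2.7 are essential.

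**2.14 Theorem** (Location of the terminal point) Consider rational nondegenerate monotone problems (1.1), with $x^0=0$ and $\varepsilon_i\equiv1$. Let $R$ be the norm of the least-norm solution.

(a) For $\delta\in(0,1)$, a point within $\delta R$ of $x^N$ is computable in time polynomial in $L$ and $1/\delta$.

(b) Computing a point within $1/2$ of $x^N$ is PSPACE-hard, even for skew-symmetric $M$.

**Proof** (a) We replace blocks of unit steps by single long steps. The estimate is of the type used for gradient flows in [22]. Put $G_j:=\|g^j\|$, and consider indices $1\le a<b$ with $h:=b-a$. For $a<j\le b$, inequality (2.1) and the monotonicity of the $G_i$ give
$$F(x^j)-F(x^b)-g^j(x^j-x^b)\ge\sum_{i=j+1}^bG_i(G_i-G_j)\ge-hG_a(G_a-G_b)$$
Let $y:=J_h(x^a)$. Averaging the subgradient inequalities at $x^{a+1},\dots,x^b$, we obtain
$$F(y)\ge F(x^b)+(x^a-x^b)(y-x^b)/h-hG_a(G_a-G_b)$$
Add to this the inequality $F(x^b)\ge F(y)+(x^a-y)(x^b-y)/h$. The result is

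$$\|J_h(x^a)-x^b\|^2\le h^2G_a(G_a-G_b) \tag{2.16}$$

Take $k=2^{\rm poly}$ with $k\ge\max\{2,N\}$, so that $x^k=x^N$, and let $0<\eta<1$. Divide the first $k$ steps into blocks. A block starting at $a$ has length $\max\{1,\lfloor\eta a\rfloor\}$, except that the last block ends at $k$. There are $B=O(\eta^{-1}\log k)$ blocks. Replace each block of length $h$ by one application of $J_h$.

Blocks of length one cause no error. For the others $h\le\eta a$, and since $aG_a\le R$, the right-hand side of (2.16) is at most $\eta^2R\,a(G_a-G_b)$. Summing over the blocks with $a\ge1$,
$$\sum a(G_a-G_b)=\sum(aG_a-bG_b)+\sum(b-a)G_b\le R+R\sum\frac{b-a}{b}\le R(1+\ln k)$$
By nonexpansiveness and the Cauchy–Schwarz inequality, the total error is at most
$$\eta R\sqrt{B(1+\ln k)}=O(R\sqrt\eta\,\log k)$$
This is at most $\delta R/2$ when $\eta$ is a small multiple of $\delta^2/\log^2k$. We then solve $B=O(\delta^{-2}\log^3k)$ convex quadratic programs. The number $R^2$ is rational and of polynomial size, and the case $R=0$ is trivial. Rounding after each block, with error at most $\delta R/(2B)$, therefore keeps all numbers of polynomial size and the total error at most $\delta R$.

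(b) Apply Lemma 2.9 to the base program in the proof of Proposition 2.8. A point within $1/2$ of the terminal point determines the terminal value of $m$ within $1/2$. By (2.9) that value is within $0.02$ of $e^2$ if $\Phi$ is true, and within $0.02$ of $e^3$ otherwise. Since $\|e^2-e^3\|>1.04$, this decides $\Phi$. ∎
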